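# A Short Proof of the Characterization of Optimal Static Solutions in Two-stage Robust Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage adjustable robust linear optimization with nonnegative objective and right-hand side, where the second-stage constraint matrix ranges over a compact down-monotone set $\mathcal U$ of nonnegative matrices. For convex full-dimensional $\mathcal U$, Bertsimas, Goyal and Lu showed that static solutions are optimal in every instance exactly when a transformation $T(\mathcal U,h)$ is convex for all $h>0$. We give a short proof from first principles. Membership in $T(\mathcal U,h)$, a bound on the adjustable value and a bound on the static value are one inequality under three orders of quantifiers, and a classical nearest-point argument exchanges the quantifiers. The proof uses no dual program, polar set or convex hull, and it does not need $\mathcal U$ to be convex. The same argument shows that the non-convexity bound of those authors is the exact worst-case adaptivity gap of every compact down-monotone $\mathcal U$. This remains true when the second-stage objective varies independently in a compact convex set of nonnegative vectors.

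## 1 Introduction

When the data of a linear program are revealed after some decisions have been made, the remaining decisions can be treated in two ways. Adjustable robust optimization, introduced by Ben-Tal et al. [2], lets them depend on the data. Static robust optimization fixes them in advance. The static problem is usually much easier to solve, so it matters when it gives the same value.

Ben-Tal and Nemirovski [3] proved such an equality for constraint-wise uncertainty, and Marandi and den Hertog [10] extended it to classes of nonlinear problems. Bertsimas and Goyal [4] bound the gap through the symmetry of the uncertainty set, and Bertsimas et al. [6] bound it through the coupling between constraints. For fixed recourse, Wei and Zhang [14] study exactness of static solutions and Leclère [9] studies exactness of affine ones.

For packing constraints with an uncertain recourse matrix, Bertsimas, Goyal and Lu [5] found a necessary and sufficient condition, together with a tight approximation bound. Awasthi et al. [1] later gave hardness results and explicit bounds in this model. The purpose of this paper is to simplify the proof of the main theorem of [5]. Statement numbers from [5], and our comments on its proofs, refer to its manuscript version.

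### 1.1 The models

Throughout, $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is nonempty, compact and *down-monotone*, meaning that $0\le B'\le B\in\mathcal U$ implies $B'\in\mathcal U$. An *instance* consists of $A\in\mathbb R^{m\times n_1}$, $c\in\mathbb R_+^{n_1}$, $d\in\mathbb R_+^n$ and $h\in\mathbb R_+^m$. Its adjustable and static values are

$$
\begin{aligned}
z_{\rm AR}&=\sup_{x\ge0}\ \inf_{B\in\mathcal U}\ \sup_{y\ge0}\ \{c^Tx+d^Ty \mid Ax+By\le h\},\\
z_{\rm Rob}&=\sup_{x,y\ge0}\ \{c^Tx+d^Ty\mid Ax+By\le h\ \ \forall B\in\mathcal U\}.
\end{aligned}
$$

Clearly $0\le z_{\rm Rob}\le z_{\rm AR}\le\infty$. As in [5], down-monotonicity is a normalization. Lowering the entries of $B$ only relaxes the constraints, so adding such matrices to $\mathcal U$ changes neither value. The model in [5] also requires $\mathcal U$ to be convex and full-dimensional. We write $e$ for the all-ones vector and $e_i$ for the unit vectors.

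### 1.2 Our contributions

**Optimality of static solutions.** The proof in [5] first computes both second-stage values. It dualizes the recourse problem and rescales the multipliers to get a program over $T(\mathcal U,h)$ (Lemma 3 there). It then expands the static problem over the extreme points of $\mathcal U$, dualizes again, and regroups the multipliers to get a program over the convex hull of $T(\mathcal U,h)$ (Lemma 4 there).

As written, the second step assumes finitely many extreme points. It can instead be carried out by polarity, in the form of anti-blocking duality [7, 8], and as far as we recall the journal version of [5] uses polar sets at this point. That route still derives both formulas from duality theorems.

We compute neither value. Instead we observe that the theorem concerns the position of "for all $y$" in front of the single inequality $d^Ty\le\mu^TBy$. Each direction then takes one exchange of quantifiers. In place of Lemma 4 of [5], the converse needs only the fact that an intersection of half-spaces is convex. No external theorem is used beyond elementary calculus and compactness, and curved uncertainty sets need no separate treatment.

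The exchange lemma is classical. It is the version for compact convex sets of the alternative of Ville [11], and its nearest-point proof follows the idea of von Neumann and Morgenstern [12, §16]. Our homogenization is the familiar passage between packing programs and matrix games (see [13, §2]). The transformation, the reduction to one stage and a column-scaling step come from [5]. We prove everything that we use.

**Approximation bounds.** A few more lines give the approximation bounds of [5, Theorems 3 and 5], without and with independent objective uncertainty. Tightness is shown there for a family of diagonal uncertainty sets. We show that the constant is best possible for each $\mathcal U$.

**Outline.** Section 2 proves the main theorem, and is complete by itself under the assumptions of [5]. Section 3 recalls the measure of non-convexity, Section 4 proves the approximation bound, and Section 5 adds objective uncertainty. Appendix A is needed only for sets that are not full-dimensional.

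## 2 Optimality of static solutions

### 2.1 One-stage models

For $h,d\ge0$, let $Y(h)=\{y\ge0\mid By\le h\ \ \forall B\in\mathcal U\}$ and

$$
z^I_{\rm AR}(h,d)=\inf_{B\in\mathcal U}\ \sup_{y\ge0}\{d^Ty\mid By\le h\},
\qquad
z^I_{\rm Rob}(h,d)=\sup_{y\in Y(h)}d^Ty .
$$

Both values are positively homogeneous in $d$. For $h>0$ the infimum is attained. Indeed, if $y$ is feasible for $B$ and $0<\epsilon<1$, then $(1-\epsilon)y$ is feasible for all nearby matrices, so the inner value is lower semicontinuous in $B$.

**Lemma 1** *Let $1\le\alpha<\infty$. Then $z_{\rm AR}\le\alpha z_{\rm Rob}$ in every instance if and only if*

$$
z^I_{\rm AR}(h,d)\le\alpha\, z^I_{\rm Rob}(h,d)\qquad\text{for all }h>0,\ d\ge0. \tag{2.1}
$$

*Proof* For necessity, take $A=0$ and $c=0$. For sufficiency, note first that (2.1) extends to vectors $h\ge0$ with a zero entry. A full-dimensional $\mathcal U$ contains an entrywise positive matrix, which forces $y=0$ for such $h$, so the left side vanishes. (For other sets, see Appendix A.) Now apply (2.1) to $h-Ax$, add $c^Tx\le\alpha c^Tx$, and take the supremum over all $x\ge0$ with $Ax\le h$. $\square$

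### 2.2 Transformation of $\mathcal U$

For $h>0$, let $M=\{\mu\ge0\mid h^T\mu=1\}$, the simplex with vertices $e_i/h_i$. The transformation introduced in [5] is the compact set

$$
T(\mathcal U,h)=\{B^T\mu\mid B\in\mathcal U,\ \mu\in M\}.
$$

The next lemma puts this set and the two one-stage problems in a common form.

**Lemma 2** *Let $h>0$ and $d\ge0$. With $B$, $\mu$ and $y$ ranging over $\mathcal U$, $M$ and $\mathbb R^n_+$,*

$$
\begin{array}{llcll}
\text{(a)}& d\in T(\mathcal U,h) &\iff& \exists B\ \ \exists\mu\ \ \forall y: & d^Ty\le\mu^TBy,\\[2pt]
\text{(b)}& z^I_{\rm AR}(h,d)\le1 &\iff& \exists B\ \ \forall y\ \ \exists\mu: & d^Ty\le\mu^TBy,\\[2pt]
\text{(c)}& z^I_{\rm Rob}(h,d)\le1 &\iff& \forall y\ \ \exists B\ \ \exists\mu: & d^Ty\le\mu^TBy.
\end{array}
$$

*Proof* The right side of (a) says that $d\le B^T\mu$ for some $B$ and $\mu$. Scaling each column of $B$ by a suitable factor in $[0,1]$ makes this an equality and keeps the matrix in $\mathcal U$. This proves (a).

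For (c), put $N(y)=\max_{B,\mu}\mu^TBy=\max_{B,i}(By)_i/h_i$. A vector $y\ge0$ is feasible exactly when $N(y)\le1$. If $d^Ty\le N(y)$ for all $y$, the optimal value is therefore at most $1$. Otherwise $0\le N(y)<t<d^Ty$ for some $y$ and $t$, and $y/t$ is feasible with value above $1$.

For (b), apply the argument for (c) to one matrix $B$ at a time. $\square$

### 2.3 Main theorem

**Theorem 1** ([5, Theorem 1]) *Let $\mathcal U\subseteq\mathbb R_+^{m\times n}$ be nonempty, compact and down-monotone. Then $z_{\rm AR}=z_{\rm Rob}$ in every instance if and only if $T(\mathcal U,h)$ is convex for every $h>0$.*

The words "in every instance" are implicit in [5], whose proof of necessity chooses the instance. They cannot be dropped, since $d=0$ always gives equality. To prove the theorem we need to move "$\forall y$" past an existential quantifier.

**Lemma 3** *Let $K\subseteq\mathbb R^n$ be compact and convex, and let $d\in\mathbb R^n$. Suppose that for each $y\ge0$ some $b\in K$ satisfies $d^Ty\le b^Ty$. Then a single $b\in K$ works for all $y\ge0$, that is, $d\le b$.*

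*Proof* Let $p$ minimize $\frac12\|(d-b)^+\|^2$ over $b\in K$, where $(\cdot)^+$ is the coordinatewise positive part. Put $y=(d-p)^+$. The gradient at $p$ is $-y$ and $K$ is convex, so $b^Ty\le p^Ty$ for all $b\in K$. The hypothesis now gives $d^Ty\le p^Ty$. Hence $\|y\|^2=(d-p)^Ty\le0$, and so $d\le p$. $\square$

*Proof of Theorem 1* Fix $h>0$, write $T=T(\mathcal U,h)$, and let

$$
D_{\rm AR}=\{d\ge0\mid z^I_{\rm AR}(h,d)\le1\},\qquad
D_{\rm Rob}=\{d\ge0\mid z^I_{\rm Rob}(h,d)\le1\}.
$$

By homogeneity and Lemma 1 with $\alpha=1$, it suffices to show that $D_{\rm AR}=D_{\rm Rob}$ exactly when $T$ is convex.

Among the three conditions in Lemma 2, (a) trivially implies (b), and (b) trivially implies (c). Also (b) implies (a), by Lemma 3 for the compact convex set $K=\{B^T\mu\mid\mu\in M\}$ with $B$ fixed. Thus

$$
T=D_{\rm AR}\subseteq D_{\rm Rob}. \tag{2.2}
$$

If $T$ is convex, then (c) implies (a) by Lemma 3 for $K=T$, so the inclusion is an equality. Conversely, if the inclusion is an equality, then $T$ is convex, because $D_{\rm Rob}$ is the intersection of the orthant with the half-spaces $\{d\mid d^Ty\le1\}$, $y\in Y(h)$. $\square$

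### 2.4 Min-max interpretation

The proof treats each $h>0$ separately. It shows that the min-max equality $z^I_{\rm AR}(h,d)=z^I_{\rm Rob}(h,d)$ holds for all $d\ge0$ exactly when that one set $T(\mathcal U,h)$ is convex. As noted in [5, §2.4], the saddle-point theorem does not apply to this equality in the variables $(y,B)$. Lemma 2 replaces the payoff by $(d-b)^Ty$ with $b=B^T\mu$, which is affine in each of $y$ and $b$. The only remaining obstacle is the shape of the set in which $b$ lies.

Some form of Lemma 3 is unavoidable. For $m=1$ and $h=1$ we have $M=\{1\}$, and the equivalence of (b) and (c) is precisely Lemma 3 for $d\ge0$ and a down-monotone compact convex set $K\subseteq\mathbb R_+^n$. Theorem 1 therefore contains that case of the lemma.

## 3 Measure of non-convexity

**Definition 1** ([5]) For a compact set $S\subseteq\mathbb R^n_+$, let

$$
\kappa(S)=\inf\{\alpha\ge1\mid \operatorname{conv}(S)\subseteq\alpha S\},
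$$

with $\inf\emptyset=\infty$. Let $\rho(\mathcal U)=\sup_{h>0}\kappa(T(\mathcal U,h))$.

For $T=T(\mathcal U,h)$, equation (2.2) and homogeneity give $\alpha T=\{d\ge0\mid z^I_{\rm AR}(h,d)\le\alpha\}$. The admissible values of $\alpha$ in Definition 1 thus form a closed half-line or the empty set. For $1\le\alpha<\infty$ it follows that

$$
\kappa(T)\le\alpha\iff z^I_{\rm AR}(h,b)\le\alpha\ \text{ for all }b\in\operatorname{conv}(T). \tag{3.1}
$$

## 4 Approximation bounds

**Theorem 2** *Let $\mathcal U$ be as in Theorem 1 and let $1\le\alpha<\infty$. Then $z_{\rm AR}\le\alpha z_{\rm Rob}$ in every instance if and only if $\rho(\mathcal U)\le\alpha$.*

The "if" part is the bound of [5, Theorem 3]. The "only if" part says that no uncertainty set admits a smaller constant.

*Proof* Fix $h>0$. By Lemma 1, homogeneity and (3.1), it suffices to show that $z^I_{\rm AR}(h,\cdot)$ has the same supremum on $D_{\rm Rob}$ as on $\operatorname{conv}(T)$. The set $D_{\rm Rob}$ is convex and contains $T$, so it contains $\operatorname{conv}(T)$. In the other direction, let $d\in D_{\rm Rob}$. Lemma 2(c) and Lemma 3 for the compact set $K=\operatorname{conv}(T)$ give $b\in\operatorname{conv}(T)$ with $d\le b$. Then $z^I_{\rm AR}(h,d)\le z^I_{\rm AR}(h,b)$. $\square$

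**Attainment of the bound.** The family used in [5] attains the constant in a single instance. For $n\ge2$ and $\theta>0$, let

$$
\mathcal U=\Big\{\operatorname{diag}(u)\ \Big|\ u\ge0,\ \sum_{j=1}^n u_j^\theta\le1\Big\}.
$$

For every $h>0$ we have $h\in Y(h)$, and $n^{-1/\theta}I\in\mathcal U$. Hence $z^I_{\rm AR}(h,d)\le n^{1/\theta}d^Th\le n^{1/\theta}z^I_{\rm Rob}(h,d)$. By Lemma 1 and Theorem 2, $\rho(\mathcal U)\le n^{1/\theta}$.

Now take $A=0$, $c=0$ and $d=h=e$. Then $z_{\rm Rob}=n$, and two applications of the arithmetic-geometric mean inequality give

$$
z_{\rm AR}=\inf_u\sum_j \frac1{u_j}\ \ge\ \inf_u\ n\Big(\prod_j u_j\Big)^{-1/n}\ \ge\ n^{1+1/\theta}.
$$

So $z_{\rm AR}/z_{\rm Rob}=\rho(\mathcal U)=n^{1/\theta}$, and every number greater than $1$ arises in this way.

## 5 Constraint and objective uncertainty

Let $(B,d)$ range over $\mathcal U\times\mathcal U^d$, where $\mathcal U^d\subseteq\mathbb R^n_+$ is nonempty, compact and convex. Put $\varphi(y)=\min_{d\in\mathcal U^d}d^Ty$. With $x$ ranging over $\{x\ge0\mid Ax\le h\}$, the two values become

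$$
z^{(B,d)}_{\rm AR}=\sup_x\Big(c^Tx+\inf_{d\in\mathcal U^d}z^I_{\rm AR}(h-Ax,d)\Big),\qquad
z^{(B,d)}_{\rm Rob}=\sup_x\Big(c^Tx+\sup_{y\in Y(h-Ax)}\varphi(y)\Big).
$$

**Theorem 3** *Let $\mathcal U$ be as in Theorem 1 and let $1\le\alpha<\infty$. Then $z^{(B,d)}_{\rm AR}\le\alpha z^{(B,d)}_{\rm Rob}$ for all $A$, all $c,h\ge0$ and all such $\mathcal U^d$ if and only if $\rho(\mathcal U)\le\alpha$.*

The "if" part is the bound of [5, Theorem 5].

*Proof* Necessity follows from Theorem 2 by taking $\mathcal U^d$ to be a single point. Suppose that $\rho(\mathcal U)\le\alpha$. As in Lemma 1, it suffices to prove for $h>0$ that

$$
\inf_{d\in\mathcal U^d}z^I_{\rm AR}(h,d)\le\alpha\sup_{y\in Y(h)}\varphi(y). \tag{5.1}
$$

Take any real $t>\sup_{Y(h)}\varphi$, and let $N$ be as in the proof of Lemma 2. For $y\ge0$ and $\tau>N(y)$ we have $y/\tau\in Y(h)$, so $\varphi(y)\le t\tau$. Thus $\varphi(y)\le tN(y)$. In other words, for each $y\ge0$ there are $b\in T$ and $d\in\mathcal U^d$ with $(tb-d)^Ty\ge0$.

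Apply Lemma 3 to the zero vector and the compact convex set $K=t\operatorname{conv}(T)-\mathcal U^d$. It gives $d\in\mathcal U^d$ and $b\in\operatorname{conv}(T)$ with $d\le tb$. By (3.1), $z^I_{\rm AR}(h,d)\le t\,z^I_{\rm AR}(h,b)\le\alpha t$. Letting $t$ decrease to $\sup_{Y(h)}\varphi$ proves (5.1). $\square$

## 6 Conclusion

For compact down-monotone $\mathcal U$ and $h>0$, the set $T(\mathcal U,h)$ consists of the nonnegative objectives whose one-stage adjustable value is at most one. The corresponding set for the static value is always convex, and the two sets differ only by an order of quantifiers. One elementary exchange lemma therefore gives the characterization of Bertsimas, Goyal and Lu, their approximation bounds, and the sharpness of those bounds for each uncertainty set.

## A Uncertainty sets that are not full-dimensional

We show that (2.1) and (5.1) pass from all $h>0$ to all $h\ge0$ without assuming that $\mathcal U$ contains a positive matrix. Inequality (2.1) is the case $\mathcal U^d=\{d\}$ of (5.1), and the left side of (5.1) is nondecreasing in $h$. It is therefore enough to show that, for $h\ge0$,

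$$
\sup_{Y(h+\epsilon e)}\varphi\ \longrightarrow\ \sup_{Y(h)}\varphi\qquad\text{as }\epsilon\downarrow0. \tag{A.1}
$$

Let $J$ index the columns that vanish in every matrix of $\mathcal U$. For $\epsilon\ge0$, write $Y(h+\epsilon e)=Y_\epsilon\times\mathbb R_+^J$. Each $Y_\epsilon$ is compact, since every variable outside $J$ has a positive coefficient in some constraint. These sets decrease to $Y_0$ as $\epsilon\downarrow0$.

Fix $\delta>0$. The compact sets $\{y\in Y_\epsilon\mid\operatorname{dist}(y,Y_0)\ge\delta\}$, $\epsilon>0$, are nested and have empty intersection, so they are empty for small $\epsilon$. For such $\epsilon$, every point of $Y(h+\epsilon e)$ lies within $\delta$ of $Y(h)$. Since $\varphi$ is Lipschitz with constant $L=\max_{d\in\mathcal U^d}\|d\|$,

$$
\sup_{Y(h)}\varphi\ \le\ \sup_{Y(h+\epsilon e)}\varphi\ \le\ \sup_{Y(h)}\varphi+L\delta .
$$

As $\delta$ is arbitrary, this proves (A.1). $\square$
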